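# Lower bounds for flows through identical polylinking systems

Claude

*Autonomous unpublished manuscript*

**Abstract** Goemans, Iwata and Zenklusen showed that a maximum flow in a polylinking network can be found in polynomial time from evaluation oracles. We ask how far the dependence on the length of the network can be reduced when it consists of r copies of one integral polylinking system on n elements, and the flow must start and end in given subsets. We compute the maximum flow value φ in time polynomial in n, φ and log r. For large φ we prove unconditional lower bounds in the oracle model, which hold even for approximation. A deterministic algorithm that approximates φ within n^{1/4−δ} needs Ω(r/n) oracle calls on networks with r = ⌈2^{n^δ}⌉, whereas a factor O(n⁵) is attainable in polynomial time. A randomized algorithm that approximates φ within 1+ε needs n^{Ω(log(1/ε))} calls on networks with log r = O(log² n), for every sufficiently small ε ≥ n^{−1/10}. Hence there is no fully polynomial randomized approximation scheme.

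**Keywords** Linking system · Submodular function · Flow over time · Oracle complexity

**Mathematics Subject Classification** 90C27 · 68Q17

## 1 Introduction

In this work, we study the cost of computing flows in long polylinking networks. In this model, due to Goemans, Iwata and Zenklusen [8], flow crosses a sequence of layers, and each crossing is governed by a polylinking system in the sense of Schrijver [12]. The algorithms of [8] access these systems through evaluation oracles, and their running time is polynomial in the number r of systems. If the systems are unrelated, each has to be inspected, since any one of them may be the bottleneck.

This argument does not apply to a *stationary* network, in which all r systems are the same, as in a relay chain with identical hops. The input then consists of one oracle on n elements, a set of sources, a set of sinks, and the number r. The product of polylinking systems is associative, and a product of two can be evaluated efficiently. One may therefore hope that some form of repeated squaring replaces r by log r.

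We show that log r suffices if the system is integral and the maximum flow value φ is small. The value can be computed in time polynomial in n, φ and log r. This covers all stationary linking networks, including chains of identical hops in the ADT wireless model with explicitly listed signal levels. For these networks it improves the dependence on r in [8] exponentially.

Such a pseudo-polynomial algorithm often leads to a polynomial one by scaling, or to an approximation scheme by rounding. Our main results show that neither is possible here.

- Exact computation needs Ω(r) oracle calls, even with randomization and with n polylogarithmic in r. This is tight up to polylogarithmic factors for these networks.
- A deterministic algorithm needs almost as many calls to approximate φ within n^{1/4−δ}, for fixed δ > 0 and r = ⌈2^{n^δ}⌉. A factor O(n⁵) can be achieved in polynomial time, so the best deterministic factor is n^{Θ(1)}.
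- A randomized (1+ε)-approximation needs n^{Ω(log(1/ε))} calls, for sufficiently small ε ≥ n^{−1/10}. For fixed ε, this bound has the form Ω(r^{1−1/m}), where m tends to infinity as ε tends to zero.

The third result requires the most work. In the networks used for the first two, the flow value is a sum over the layers and can be estimated by sampling. To defeat sampling, we use storage on several time scales to make the maximum flow reconstruct a recursively shared secret.

We know of no earlier oracle lower bounds for stationary networks. Murota [11] studied powers of linking systems and their ranks. For classical networks, stationarity leads to flows over time. Ford and Fulkerson [6] and Hoppe and Tardos [9] obtained algorithms polynomial in the logarithm of the time horizon when the terminals can send and receive at any time. Bläsius, Feilhauer and Westenfelder [3] proved weak NP-hardness for binary transit times and one capacity change. Gimbert, Mascle and Totzke [7] gave a polynomial-space algorithm for a problem in which the capacities of each step are chosen from a finite set.

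Our constructions use three known tools: the matroids of Balcan and Harvey [1], cycles of prime length as a clock [13], and secret sharing from random linear codes [4, 10], composed recursively as in [2].

Section 2 defines the problem and a way of building polylinking systems. Sections 3 and 4 contain the lower bounds, and Sect. 5 contains the algorithms. Section 6 lists what remains open.

## 2 Powers of a polylinking system

We write [k] = {1, …, k}. Logarithms are binary unless a base is shown. A *rank function* is an integral monotone submodular function ρ with ρ(∅) = 0. Its polymatroid consists of the vectors x ≥ 0 with x(Y) ≤ ρ(Y) for all Y. By the greedy algorithm, for every Y the polymatroid contains a vector supported on Y with x(Y) = ρ(Y).

### 2.1 Stationary networks

Let V be a set of n elements. Integral polylinking systems between two copies of V correspond to the functions λ : 2^V × 2^V → ℤ₊ with the following properties ([12]; see [8, Proposition 2]).

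- (F1) λ(∅, V) = λ(V, ∅) = 0.
- (F2) λ is nondecreasing in both arguments.
- (F3) λ(P∩P′, Q∪Q′) + λ(P∪P′, Q∩Q′) ≤ λ(P, Q) + λ(P′, Q′).

A *stationary network* of width n and length r is given by λ and two sets P, Q ⊆ V. It has a copy of V at each time 0, …, r. In *step* i, the system links time i to time i+1. We denote by φ the maximum value of a flow that lies in P at time 0 and in Q at time r.

A *cut* is a sequence C = (C_0, …, C_r) of subsets of V with C_0 = P and C_r = V∖Q. Its value is

κ(C) = Σ_{i=0}^{r−1} λ(C_i, V∖C_{i+1}).

The product formula for polylinking systems gives the following.

**Proposition 1** ([12]; see [8, Proposition 7]) *The value φ is the minimum of κ(C) over all cuts C.*

An algorithm receives V, P, Q, the number r in binary, and an oracle for λ. An *α-approximation* returns a number in [φ/α, φ]. A randomized algorithm has to succeed with probability at least 2/3 on every input. We count oracle calls in the worst case, and our lower bounds allow unlimited computation between calls. In running times, an oracle call or an arithmetic operation has unit cost.

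### 2.2 Polylinking systems built from gates

A *gate* consists of a set A of tails, a head v ∉ A, and a rank function ρ on A. Its cost for a vertex set S is ρ(S∩A) if v ∉ S, and 0 otherwise. This cost is submodular in S. Indeed, for two sets that avoid v this is the submodularity of ρ, and if exactly one contains v it follows from monotonicity. An arc with a capacity is a gate with one tail.

A *cell* has inputs V, internal vertices H and outputs V′, where v′ denotes the output copy of v ∈ V. It carries gates with tails in V∪H and heads in H∪V′. The cost of a vertex set is the sum of the gate costs. Put

λ(P, Q) = min_{Y⊆H} cost(P ∪ Y ∪ (V∖Q)′).

The choices Y = ∅ and Y = H give (F1). Property (F2) holds because inputs are never heads and outputs are never tails. Property (F3) follows by taking the union and intersection of two minimizers.

Concatenate r cells by identifying the outputs of each with the inputs of the next. By Proposition 1 and (F2), φ is the minimum cost of a vertex set that contains P at time 0 and avoids Q at time r. We also call such a set a cut.

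## 3 Lower bounds for exact and deterministic algorithms

### 3.1 Rank functions with prescribed values

The functions in the next lemma come from the construction of Balcan and Harvey [1]. We give a proof because we also need property (iii).

**Lemma 1** *Let d ≥ 1 and τ ≥ 3 be integers, and put k = dτ² and b = 2dτ. Let (Z_c)_{c∈Γ} be k-subsets of a set X, any two of which share at most d elements. There are rank functions ρ_J on X, one for each J ⊆ Γ, such that:*

*(i) ρ_J(Y) ≤ min{|Y|, k} for all Y ⊆ X;*

*(ii) ρ_J(Z_c) = b for c ∈ J, and ρ_J(Z_c) = k for c ∉ J;*

*(iii) for each Y there is a set I(Y) ⊆ Γ of size at most τ, independent of J, such that ρ_J(Y) is determined by J ∩ I(Y).*

*Proof* Write Z(I) for the union of the sets Z_c with c ∈ I, and put

g(Y, I) = |Y ∪ Z(I)| − (k−b)|I|.

Since Z(I∩I′) ⊆ Z(I) ∩ Z(I′), we have

g(Y∩Y′, I∩I′) + g(Y∪Y′, I∪I′) ≤ g(Y, I) + g(Y′, I′).  (1)

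If |I| = s ≤ 2τ, the bound on the intersections gives

g(Y, I) ≥ bs − ds(s−1)/2 ≥ sdτ.  (2)

In particular, g(Y, I) ≥ k when τ ≤ s ≤ 2τ. Define

ρ_J(Y) = min{ k, min{ g(Y, I) : I ⊆ J, |I| ≤ τ } }.

By (2), allowing |I| ≤ 2τ would not change this function. It is nonnegative and monotone, and I = ∅ gives (i). If ρ_J(Y) and ρ_J(Y′) are both less than k, the submodular inequality follows from (1). If one of them equals k, it follows from monotonicity.

For (ii), let |I| = s ≤ τ. If c ∉ I, then g(Z_c, I) ≥ k + bs − ds(s+1)/2 ≥ k. If I = {c}, then g(Z_c, I) = b. If s ≥ 2, then g(Z_c, I) ≥ b by (2).

For (iii), let I(Y) minimize g(Y, ·) over all subsets of Γ of size at most τ. If the minimum is at least k, then ρ_J(Y) = k for every J. Otherwise, minimality and (2) give g(Y, I ∪ I(Y)) ≥ g(Y, I(Y)) whenever |I| ≤ τ. By (1), g(Y, I ∩ I(Y)) ≤ g(Y, I). Thus only subsets of J ∩ I(Y) are needed in the definition of ρ_J(Y). □

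### 3.2 Clocks

Fix r ≥ 2 and τ ≥ 3. Put d = ⌈log r⌉, k = dτ² and b = 2dτ. Let X consist of the pairs (p, a), where p is one of the first k primes and a ∈ ℤ_p. Then |X| = O(k² log k).

For 0 ≤ i < r, let X_i be the set of the k pairs (p, i mod p). A positive integer below r has at most d prime divisors, so two of these sets share at most d elements. Lemma 1 therefore provides a function ρ_J on X for every set J of steps.

A *clocked cell* has X and a sink t among its inputs. It contains the arcs (p, a) → (p, a+1)′ and t → t′, each of capacity M. We take P = X_0 and Q = {t}. The number M exceeds r times an upper bound on the total cost of the other gates of the cell. By Lemma 1(i), it can be chosen independently of the sets J used in those gates.

Some cut avoids paying for any arc of capacity M. Hence every minimum cut contains X_i at time i and contains no copy of t.

**Theorem 1** *Let r ≥ 2 and α ≥ 1. The following bounds hold for stationary networks of length r with λ(V, V) ≤ (nr)^{O(1)}.*

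*(a) Every deterministic α-approximation needs more than r/(10α) calls on some network of width O(k² log k), where k = O(α² log r).*

*(b) Every randomized algorithm that computes φ exactly needs at least r/12 calls on some network of width O(k² log k), where k = O(log r) and φ ≤ kr.*

*Proof* Take the clocked cell with V = X ∪ {t} and one further gate, with tails X, head t′ and rank function ρ_J. By monotonicity, an optimal cut takes exactly X_i at each time i < r. Therefore

φ = Σ_{i=0}^{r−1} ρ_J(X_i) = kr − (k−b)|J|.

An oracle call depends on J through a single value ρ_J(Y). By Lemma 1(iii), it can be answered by testing at most τ steps for membership in J.

For (a), take τ = ⌊4α⌋ + 1 ≤ 5α. Run the algorithm with J equal to the set of all steps, so that φ = br. If it makes at most r/(10α) calls, the set J′ of tested steps has size at most r/2. The network defined by J′ gives the same answers, and its flow value is at least kr/2 = (τ/4)br > αbr. No output is correct for both networks.

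For (b), take τ = 4 and suppose that the algorithm makes N calls. When J = ∅, it tests some step i with probability at most 4N/r. Its runs for J = ∅ and J = {i} agree unless it tests i. The two flow values differ, so 4N/r ≥ 1/3. □

Fix 0 < δ < 1/4, and take α = n^{1/4−δ} and r = ⌈2^{n^δ}⌉. The width in (a) is then O(n^{1−2δ} log n), and isolated elements bring it up to n.

**Corollary 1** *For fixed 0 < δ < 1/4, every deterministic n^{1/4−δ}-approximation needs Ω(r/n) calls on stationary networks of width n and length r = ⌈2^{n^δ}⌉.*

## 4 A lower bound for randomized approximation

We colour the steps with 0 and 1 at random, in such a way that small sets of steps reveal nothing about one hidden bit. We then build a stationary network whose flow value reveals that bit.

### 4.1 Hiding a bit in the steps

Put q = 2⁶⁴. Let B be a positive integer and ℓ = 128B.

**Lemma 2** *There are linear forms f_0, …, f_ℓ on 𝔽_q^{ℓ/32} such that any B of them are linearly independent, and at most ℓ/16 of f_1, …, f_ℓ vanish at any nonzero point.*

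*Proof* Choose the forms independently and uniformly. A union bound over linear combinations shows that the first property fails with probability at most 2^{ℓ+1} q^B q^{−ℓ/32} = 2^{1−ℓ/2}. A union bound over points and sets of forms shows that the second fails with probability at most q^{ℓ/32} 2^ℓ q^{−ℓ/16} = 2^{−ℓ}. The sum is less than 1. □

Let W = [ℓ] × 𝔽_q and w = |W| = qℓ. To each point z associate the *codeword*

Z_z = {(a, f_a(z)) : a ∈ [ℓ]} ⊆ W.

Split 𝔽_q into two equal halves, and give Z_z colour 0 or 1 according to the half containing f_0(z). Two codewords share at most ℓ/16 elements. Lemma 1, with d = ℓ/16 and τ = 4, gives a rank function σ on W such that

σ(Y) ≤ |Y| for all Y,  and  σ(Z) = (1+c)ℓ/2 for each codeword Z of colour c.  (3)

Fix m ≥ 1 and put

R = 22(2q)^m,  N_j = (Rw)^j,  r = N_m.

For 0 ≤ j ≤ m, partition the steps into intervals of N_j steps, called *blocks of level j*. A block of level j ≥ 1 consists of R consecutive *rounds*. Each round consists of w blocks of level j−1, indexed by W in a fixed order. Let e_j(i) ∈ W be the index of the block of level j−1 that contains step i.

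The single block of level m receives a colour, which we call the *secret*. The other blocks are coloured from the top down. A block of level j ≥ 1 and colour c draws a uniformly random codeword Z of colour c, using fresh randomness. In each of its rounds, the sub-block with index e gets colour 1 if e ∈ Z, and colour 0 otherwise. The blocks of level 0 are the steps.

**Lemma 3** *The joint distribution of the colours of any fixed set of fewer than B^m steps does not depend on the secret.*

*Proof* We prove by induction on j the corresponding statement for fewer than B^j steps in a block of level j and the colour of that block. It is trivial for j = 0.

For j ≥ 1, call a sub-block *crowded* if it contains at least B^{j−1} of the given steps. Fewer than B sub-blocks are crowded. Their colours are determined by at most B−1 of the values f_1(z), …, f_ℓ(z). By Lemma 2, these values are jointly independent of f_0(z).

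Given z, the sub-blocks are coloured independently. By induction, the distribution seen in a sub-block that is not crowded does not depend on its colour. The claim follows. □

### 4.2 The network

Use the clock of Sect. 3.2 with τ = 6wR, and let k and ρ_J be as defined there. For 0 ≤ j ≤ m, put

s_j = (2q)^{m−j} kℓ.

Then Σ_j s_j ≤ 2s_0 and s_0/R = s_m/22.

The inputs of the cell are X, the sink t, and the *stores* y_{j,e} for j ∈ [m] and e ∈ W. The internal vertices are u_0, …, u_m and v_{j,e} for j ∈ [m] and e ∈ W. Besides the arcs of capacity M, the cell has the following gates.

1. For 0 ≤ j ≤ m, an arc u_j → t′ of capacity 2s_j.
2. Arcs v_{j,e} → u_{j−1} and v_{j,e} → y′_{j,e}, each of capacity s_{j−1}.
3. Arcs y_{j,e} → y′_{j,e} of capacity 2s_{j−1}N_{j−1}.
4. For j ∈ [m], a *decoder* with tails {y_{j,e} : e ∈ W}, head u_j and rank function (2s_j/ℓ)σ.
5. For each v_{j,e}, a gate with tails X, head v_{j,e} and rank function (s_{j−1}/k)ρ_J, where J = {i : e_j(i) ≠ e}.
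6. Two gates with tails X and head u_0. Their rank functions are (s_0/k)ρ_∅ and (s_0/k)ρ_J, where J is the set of steps of colour 0.

All these functions are integral. Only the last gate depends on the colouring. By Lemma 1(iii), an oracle call can be answered by reading the colours of at most τ steps.

We call the values of the gates in items 5 and 6 on X_i the *supplies* in step i. The *intended* supplies are s_{j−1} at v_{j,e_j(i)} for each j ∈ [m], and (1+c)s_0 at u_0, where c is the colour of step i. Since b/k = 2/τ, the remaining supplies in a step total at most

(2/τ)(s_0 + w Σ_{j=1}^m s_{j−1}) ≤ 6ws_0/τ = s_0/R.  (4)

The idea is as follows. During a block of level j−1 and colour 0, the arc u_{j−1} → t′ has room for the supply at level j. During a block of colour 1 it is already full, and that supply is diverted to a store. The stores that fill up spell out the codeword of the surrounding block. By (3), the decoder then fills u_j → t′ exactly when that block has colour 1.

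### 4.3 The maximum flow value

Let U = 2Σ_{j=0}^m s_j ≤ 4s_0 be the total capacity of the arcs in item 1.

**Lemma 4** *If the secret is 1, then φ ≥ r(U − 4s_0/R).*

*Proof* We assign to each gate of the concatenated cells a vector x in its polymatroid. The gate takes x(a) from each tail a and delivers the sum to its head. The arcs of capacity M carry nothing, and in step i the only vertices of X that send anything are those of X_i. Every other vertex sends at most what it receives.

Such an assignment bounds φ from below. Indeed, let S be a minimum cut. It contains X_i at time i and no copy of t. Hence the net amount received outside S is at least the amount delivered to the copies of t. A gate with tail set A and head outside S contributes x(A∩S) ≤ ρ(A∩S) to this net amount. A gate with head in S contributes at most 0.

We use only the intended supplies. The supply at v_{j,e_j(i)} goes to u_{j−1} if the current block of level j−1 has colour 0. It goes to the store with index (j, e_j(i)) if that block has colour 1.

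Consider a block of level j ≥ 1 with colour c and codeword Z. In each round, every store y_{j,e} with e ∈ Z receives a deposit of s_{j−1}N_{j−1}. By (3), the polymatroid of the decoder contains a vector x supported on Z with

x(Z) = (1+c)s_j  and  x(e) ≤ 2s_j/ℓ = s_{j−1}/w.

Send x through the decoder in every step of rounds 2, …, R. A round has wN_{j−1} steps, so it uses at most s_{j−1}N_{j−1} from each store. Take this from the deposit of the preceding round, and discard whatever will not be used. A store then holds at most two deposits, which respects the capacity in item 3.

Outside the first round of its block, u_j thus receives (1+c)s_j from its decoder. The vertex u_0 receives (1+c)s_0 from its supply in every step. For j < m, the vertex u_j also receives (1−c)s_j from level j+1. For j = m we have c = 1. Hence each u_j can deliver 2s_j to t in at least a fraction 1−1/R of the steps. This gives φ ≥ rU(1−1/R). □

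**Lemma 5** *If the secret is 0, then φ ≤ r(U − s_m + 7s_0/R).*

*Proof* Call a block *open* if it and all blocks containing it have colour 0. In a given step, call level j open if its current block is open. Level m is always open. In step i, put the following inputs and internal vertices into S:

- the set X_i;
- the vertex u_j, if level j is not open;
- the vertex v_{j,e_j(i)}, if level j−1 is not open;
- all stores of level j, if level j is not open;
- the stores y_{j,e} with e in the codeword of the current block, if level j is open.

At time r, put every vertex except t into S.

Whenever v_{j,e} lies in S, so do u_{j−1} and y_{j,e}. To see the latter when level j is open, note that the current sub-block then has colour 1, so e is in the codeword.

Consequently, the arcs in items 2 and 3 with index j have positive cost only in the last step of a block of level j. Their cost in that step is at most

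s_{j−1} + 2ws_{j−1}N_{j−1} ≤ 3s_{j−1}N_j/R.

Summed over all blocks and levels, this is at most 6rs_0/R. By (4), the supplies other than the intended ones cost at most rs_0/R.

It remains to count the sink arcs, decoders and intended supplies in one step. To level j we charge the arc u_j → t′ and the decoder with head u_j, or the supply at u_0 if j = 0. For j < m we also charge the supply at v_{j+1,e_{j+1}(i)}.

If level j is not open, only the sink arc is paid for, at cost 2s_j. If level j is open, the sink arc is free. The decoder costs s_j by (3), as does the supply at u_0 when j = 0. For j < m, the supply at level j+1 costs another s_j.

So each level j < m is charged 2s_j, and level m is charged s_m. The total is U − s_m. □

### 4.4 Counting oracle calls

**Theorem 2** *There are constants ε₀ > 0 and n₀ such that the following holds for n ≥ n₀ and n^{−1/10} ≤ ε ≤ ε₀. Every randomized (1+ε)-approximation needs n^{Ω(log(1/ε))} calls on some stationary network of width n with r and λ(V, V) at most n^{O(log(1/ε))}.*

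*For fixed ε and m = ⌊log_{2q}(1/(8ε))⌋, these networks have r = Θ(n^{m/10}), and the number of calls is Ω(r^{1−1/m}).*

*Proof* Use the construction with this m and with B = ⌊n^{1/10}⌋. Choose ε₀ so that m ≥ 3. We have R ≤ 3/ε ≤ 3n^{1/10}, and hence

τ = O(n^{1/5}),  r = (Rw)^m = n^{O(m)},  k = O(n^{2/5} log² n).

The width is |X| + mw + 1 = O(n^{4/5} log⁵ n), and we pad it to n. All capacities, including M, are bounded by (nr)^{O(1)}.

The bounds in Lemmas 4 and 5 differ by r(s_m − 11s_0/R) = rs_m/2. The smaller one is less than 4rs_0. Their ratio therefore exceeds

1 + s_m/(8s_0) = 1 + (2q)^{−m}/8 ≥ 1 + ε.

Thus a (1+ε)-approximation determines the secret with probability at least 2/3.

Suppose that it makes fewer than B^m/τ calls. For fixed random bits, it is then a decision tree that reads the colours of fewer than B^m steps. By Lemma 3, each leaf of this tree is reached with the same probability for both secrets. This is a contradiction.

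Hence at least B^m/τ = Ω(B^{m−2}) calls are needed, which is n^{Ω(log(1/ε))}. For fixed ε, the numbers m and R are constants. Then r = Θ(B^m) and τ = Θ(B), which gives the last assertion. □

All numbers in these networks have O(log² n) bits. Taking ε = n^{−1/10} gives the following.

**Corollary 2** *No randomized algorithm computes a (1+ε)-approximation for all stationary networks with a number of oracle calls polynomial in n, 1/ε, log r and log λ(V, V).*

## 5 Algorithms for stationary networks

We write λ(u, v) for λ({u}, {v}). By (F3), λ is subadditive in each argument. Together with (F2), this gives

max_{u∈Y, v∈Z} λ(u, v) ≤ λ(Y, Z) ≤ Σ_{u∈Y, v∈Z} λ(u, v).  (5)

Applying (F3) to (Y∪Y′, Z∪Z′) and (Y′, Z), and then (F2), shows that

λ(Y′, Z) = 0  implies  λ(Y∪Y′, Z∪Z′) ≥ λ(Y, Z) + λ(Y′, Z′).  (6)

Let D be the digraph on V with an arc (u, v) whenever λ(u, v) > 0. Let D* be the digraph on V × ℤ with the corresponding arcs (u, i) → (v, i+1).

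Step i of a cut C is *free* if λ(C_i, V∖C_{i+1}) = 0. By (5), this means that no arc of D* leaves C in that step. By integrality, all but at most φ steps of a minimum cut are free.

### 5.1 The structure of minimum cuts

Let S be a strong component of D that contains a cycle, and let p be the greatest common divisor of its cycle lengths. There is a map θ : S → ℤ_p that increases by one along each arc inside S. For a ∈ ℤ_p, we call

π = {(v, i) : v ∈ S, θ(v) − i ≡ a (mod p)}

a *strand*, and write π_i = {v : (v, i) ∈ π}. A strand is invariant under shifting time by its period p ≤ n.

Order the strands by a topological order of their components, breaking ties arbitrarily. A path in D* meets strands in increasing order, and it stays inside a strand between any two visits. Any n+1 consecutive vertices of a path include a vertex of some strand, because a vertex of D repeats among them.

**Lemma 6** *If D* has a path from (u, i) to a strand π, then it has a path from (u, i) to every (v, j) ∈ π with j ≥ i + n². The same holds with arcs and time reversed.*

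*Proof* Fix a cycle of D through v, of length h ≤ n. Extend the given path inside π to a vertex (v, j′). Then j′ ≡ j modulo the period p.

The lengths of the closed walks through v have greatest common divisor p, so they realize every multiple of p modulo h. Hence D has a walk from u to v of length congruent to j−i modulo h. A shortest such walk has fewer than nh arcs, since it repeats no pair of a vertex and a residue. Copies of the cycle extend it to length j−i. The reversed statement is symmetric. □

**Theorem 3** *Let F ≥ max{φ, 1} be an integer, let K = 5Fn², and suppose that r > 2K. Then some minimum cut is free in all steps K, …, r−K−1.*

*Proof* Let C be a minimum cut. Of any F+1 disjoint intervals of n² steps, one is entirely free. So there are times a ≤ Fn² and a′ ≥ r − Fn² such that the n² steps after a and the n² steps before a′ are free. We rebuild C between a and a′.

Call a path from C_a × {a} to (V∖C_{a′}) × {a′} *crossing*. Let π¹ < … < π^m be the strands met by crossing paths, and let π be one of them. By Lemma 6, π lies inside C at time a+n² and outside C at time a′−n².

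Let i₂ be the first time after a+n² at which π lies outside C. Let i₁ be the last time before i₂ at which π lies inside C. Put

c_π = Σ_{i=i₁}^{i₂−1} λ(C_i ∩ π_i, π_{i+1}∖C_{i+1}).

Let E_π be the set of arcs inside π that leave C in these steps. Every path inside π from time i₁ to time i₂ uses an arc of E_π. In particular, c_π ≥ 1.

No n² consecutive terms of the sum vanish. Otherwise Lemma 6, applied to a vertex of C∩π at the start of these steps, would put π inside C at a time in (i₁, i₂]. It follows that

i₂ − i₁ < (c_π+1)n² ≤ 2c_π n².

No arc leads from a later strand to an earlier one. Applying (6) repeatedly in each step therefore gives

Σ_π c_π ≤ Σ_{i=a}^{a′−1} λ(C_i, V∖C_{i+1}) ≤ F.  (7)

In particular, m ≤ F.

For j = 1, …, m in turn, shift the interval [i₁, i₂] of π^j and its arc set by a multiple of the period. Choose the shift so that the new interval J_j starts between n and 2n steps after the end of J_{j−1}, or after a if j = 1. All these intervals end by time a + 2Fn + 2Fn² ≤ K. Let E be the union of the shifted arc sets.

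We claim that every crossing path uses an arc of E. Such a path meets some strand, so m ≥ 1. It visits a strand in the gap before J_1, in each gap between consecutive intervals, and in the n steps after J_m. Let h_0 ≤ … ≤ h_m be the indices of these strands, all in [m].

Let j ≥ 1 be least with h_j ≤ j. Then h_{j−1} ≥ j, and so h_{j−1} = h_j = j. The path stays inside π^j throughout J_j, which proves the claim.

For a < i < a′, replace C_i by the set of vertices reachable at time i from C_a × {a} without using E. By the claim, every arc leaving the new cut between a and a′ belongs to E. Hence the steps in this range outside the intervals J_j are free.

Consider a step of J_j that is the shift of step i, and let π = π^j. Every leaving arc has its tail in C_i ∩ π_i and its head in π_{i+1}∖C_{i+1}. By subadditivity and (5), the step costs at most the corresponding term of c_π. By (7), the new cut is again minimum, and it has the required form. □

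### 5.2 An exact algorithm

To count oracle calls, we use a result of Dong et al. [5, Theorem 1.4]. Suppose that a function on N elements takes values in [−1, 1] and is a sum of N submodular functions, each depending on at most h elements. Then it can be minimized within additive error η with O(Nh² log(Nh/η)) evaluations of the summands.

**Theorem 4** *For an integral stationary network, φ can be computed in time polynomial in n, φ and log r. It can also be computed with min{r, φ+1} · poly(n, log r, log(2+λ(V, V))) oracle calls.*

*Proof* Try F = 1, 2, 4, …, with K = 5Fn². If r ≤ 2K, solve the given network as in [8] and stop.

Otherwise, keep the first K and the last K steps. Replace the steps between them by a single step, which has an arc (u, v) of capacity F+1 whenever D has a walk of length r−2K from u to v. These pairs are found by repeated squaring of a Boolean matrix. Compute the minimum cut value φ_F of the resulting network as in [8].

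A cut of value at most F in this network is free in the middle step. Filling in the sets reachable from C_K extends it to a cut of the given network with the same value. Hence φ_F ≤ F implies φ ≤ φ_F. Conversely, φ ≤ F implies φ_F ≤ φ by Theorem 3.

We may therefore stop and return φ_F as soon as φ_F ≤ F. The procedure ends with F ≤ 2 max{φ, 1}.

The networks solved have O(min{r, (φ+1)n²}) steps in total, and each step contributes a submodular term on at most 2n elements. For the second assertion, apply [5] after adding zero terms as needed and rescaling. By integrality, an additive error below 1 in the original scale gives the exact minimum. □

In a linking network we have φ ≤ n, so the running time is polynomial in n and log r. By Theorem 1(b), the factor min{r, φ+1} cannot be replaced by any smaller power of it.

### 5.3 A polynomial approximation factor

**Theorem 5** *There is a deterministic 12n⁵-approximation for stationary networks that runs in time polynomial in n and log r.*

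*Proof* If r < 6n², solve the problem exactly. Otherwise, for F > 0, call an arc (u, v) of D *heavy* if λ(u, v) ≥ F, and *light* if λ(u, v) < F/r. Call F *feasible* if D has a walk of length r from P to Q that has no light arc and whose first n and last n arcs are heavy.

Feasibility can be tested by Boolean matrix powering. The largest feasible value F* has the form λ(u, v) or rλ(u, v), so it can be found in polynomial time. Put F* = 0 if no value is feasible. We show that

F*/(4n²) ≤ φ ≤ 3n³F*.

Let F > F*. Delete the light arcs from all steps, and the arcs that are not heavy from the first n and last n steps. No path from P at time 0 to Q at time r remains. By (5), the reachable sets give a cut of value at most n²F + 2n³F. Letting F decrease to F* proves the upper bound.

Now let F be feasible, and take a corresponding walk. Its first n arcs contain a cycle of some length h, and its last n arcs contain a cycle of some length h′. Replace the part between these two segments by a shortest walk without light arcs that has the same ends and the same length modulo h. This middle part has fewer than n² arcs. The new walk falls short of length r by a multiple Δ of h, and Δ ≥ r/2.

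Choose a multiple g of hh′ with n² ≤ g < 2n². For 0 ≤ j ≤ ⌊Δ/g⌋, insert Δ−jg steps on the first cycle and jg steps on the second. This gives at least r/(4n²) walks of length r from P to Q. Their middle parts occupy disjoint sets of steps, and all their other arcs are heavy.

Each of these walks leaves any given cut. If one leaves along a heavy arc, the cut has value at least F by (5). Otherwise they leave in distinct steps, each costing at least F/r. In both cases the value is at least F/(4n²). □

## 6 Conclusion

For a network of identical integral polylinking systems, the dependence on r in the algorithms of [8] can be made polylogarithmic when the flow value is polynomially bounded. For general flow values, linearly many oracle calls are needed for exact computation. Almost as many are needed for deterministic approximation within n^{1/4−δ}, and randomization does not yield a fully polynomial approximation scheme.

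The lower bounds concern the oracle model. We do not claim that the hard systems are representable by matrices, and the bounds do not apply to explicitly given ADT networks. Two questions remain open. The first is the best exponent for deterministic approximation, which lies between 1/4 and 5. The second is whether a randomized algorithm can achieve some constant factor with polynomially many calls, which Theorem 2 does not exclude.
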